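# Convexity Forces Quantile Regression: The Proper Scores for Mixtures of Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of quantile functions can be fitted by convex optimization because the continuous ranked probability score (CRPS) is both proper and convex in the quantile function. We classify the real-valued scores with these two properties. For a scalar response, each is a quantile-weighted CRPS plus a multiple of the squared error of the mean, apart from a term in the outcome alone, tie-breaking, and penalties on outcomes that the forecast excludes. If the score accepts discrete forecasts, no continuity, smoothness or invariance is assumed. For translation-invariant scores, the classification holds on every dense model, including monotone splines. For a vector response, we prove that the only continuous scores that are proper and convex in the vector quantile function combine the objective of vector quantile regression with a quadratic loss for the mean.

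## 1 INTRODUCTION

We ask which losses can fit a conditional quantile function by convex optimization. Peng and Uryasev (2025) model the $p$-quantile of a response $y$ given factors $x$ by
$$G(p,x,\theta)=\sum_{i,j}\theta_{ij}B_j(x)Q_i(p),$$
and minimize a weighted integral of pinball losses over $p$. Their method rests on two properties of this loss. It is *proper*: the true distribution minimizes its expectation. It is also *convex in the quantile function*, and hence in $\theta$ for every choice of basis.

Proper scores are abundant, since every concave functional of distributions with supergradients produces one. One might therefore hope for other convex choices, for example one that tolerates censoring or targets expected shortfall. We show that essentially no other choice exists.

The results are the following.

- A proper score that is convex in the quantile function is a weighted CRPS plus a multiple of squared error (Section 4.1).
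- The only finite vectors of L-statistics with a convex, strictly consistent loss are built from the mean and finitely many quantiles. Under censoring, no informative convex proper score exists (Section 4.2).
- For a vector response, the classification is more rigid. The weight function disappears, and only vector quantile regression and least squares remain (Section 5).

## 2 LITERATURE REVIEW

*Proper scoring rules* correspond to concave entropies and their supergradients (Savage, 1971; Gneiting and Raftery, 2007). Our proofs start from this correspondence. Locality singles out the logarithmic score (Bernardo, 1979), and Parry et al. (2012) describe local scores of higher order.

*Weighted CRPS* goes back to Matheson and Winkler (1976) and Gneiting and Ranjan (2011). Its convexity is used in quantile averaging and aggregation (Lichtendahl et al., 2013; Berrisch and Ziel, 2023; Fakoor et al., 2023) and in the estimator of Peng and Uryasev (2025).

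*Elicitation of L-statistics* is the closest earlier work. Thomson (1979) describes the consistent losses for one quantile. Wang and Ziegel (2015) and Kou and Peng (2016) show that the mean and quantiles are essentially the only elicitable distortion risk measures. Fissler and Ziegel (2016) show that vectors behave differently: expected shortfall is elicitable jointly with a quantile. The resulting losses are nonconvex, which is a known computational obstacle (He et al., 2023). Finocchiaro and Frongillo (2018) study convex losses for a scalar property.

*Vector quantile regression* (Carlier et al., 2016) uses the maps of Brenier (1991) as quantile functions. Its entropy is the maximal correlation functional, which Ekeland et al. (2012) characterize through comonotonic additivity. Convexity along transport paths was introduced by McCann (1997).

**Comparison.** To our knowledge, the converse to the convexity of CRPS has not been proved before, in any dimension. Our results *(i)* allow arbitrary dependence on the whole forecast, *(ii)* assume no additivity across confidence levels, and *(iii)* assume no differentiability.

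## 3 PROBLEM DESCRIPTION

This section defines the two properties and illustrates them.

- $Q_F$ = left-continuous quantile function of a distribution $F$
- $m_F$ = mean of $F$
- $\rho_p(z)=\max\{pz,(p-1)z\}$ = pinball loss
- $\mathcal P_0$ = class of finitely supported distributions
- $\mathcal P$ = a class of compactly supported distributions whose quantile functions form a convex set
- $F_n\to F$ = weak convergence with all supports in one bounded set

### 3.1 Proper and Convex Scores

A *score* is a function $S:\mathcal P\times\mathbb R\to\mathbb R$ such that $S(G,\cdot)$ is $F$-integrable for all $F,G\in\mathcal P$. It is *proper* if
$$E_FS(F,Y)\le E_FS(G,Y)\qquad\text{for all }F,G\in\mathcal P,$$
and *strictly proper* if equality forces $F=G$. The left side is the *entropy* of $F$. The score is *quantile-convex* if $S(F,y)$ is a convex function of $Q_F$ for every $y$.

Quantile-convexity says that the estimation problem is convex for every data set and every model that is affine in its parameters. Asking only for convex sublevel sets admits no further scores. Indeed, let $f(t)$ be the score along a segment of quantile functions. One observation gives the objective $f$. Two observations whose forecasts move in opposite directions give $\theta\mapsto f(t+\theta)+f(t-\theta)$. If all these objectives are quasiconvex, then $f$ is bounded above and midpoint convex, hence convex.

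### 3.2 Examples

**Example 1.** For $c\ge0$ and a finite positive measure $w$ on $(0,1)$, the score
$$S_{c,w}(F,y)=c\,(y-m_F)^2+\int\rho_p\big(y-Q_F(p)\big)\,w(dp)$$
is proper and quantile-convex. The case $c=0$ contains both the continuous and the discretized objective of Peng and Uryasev.

**Example 2.** The logarithmic score is not quantile-convex. It can fall, rise and fall again as a bimodal density is shifted past $y$.

**Example 3.** Let $\sigma_F>0$ be the standard deviation. The score $(y-m_F)^2/\sigma_F+\sigma_F$ (Huber, 1981) is proper, and it is convex on every single location-scale family. A classification therefore needs a rich model.

**Example 4.** The distance from $y$ to the convex hull of the support of $F$ is proper and quantile-convex. It vanishes $F$-almost everywhere.

## 4 CLASSIFICATION THEOREM

### 4.1 Scalar Response

The proof of the following theorem is in Appendix A.

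**Theorem 4.1.** *Let $S$ be a proper, quantile-convex score on $\mathcal P$. Assume one of the following.*

*(A) $\mathcal P$ contains $\mathcal P_0$.*

*(B) $\mathcal P$ is closed under shifts and positive rescalings, and every member of $\mathcal P_0$ is a limit of members of $\mathcal P$. The score is unchanged when the forecast and the outcome are shifted together.*

*Then there are a function $a$, a constant $c\ge0$ and a finite positive measure $w$ on $(0,1)$ with the following property. For every $F\in\mathcal P$ such that $Q_F$ is continuous at the atoms of $w$,*
$$S(F,y)=a(y)+S_{c,w}(F,y)\qquad\text{for }F\text{-almost every }y,$$
*and $S(F,y)\ge a(y)+S_{c,w}(F,y)$ for every $y$.*

Case (B) covers monotone splines with refinable knots, even if the score is defined only for strictly increasing splines. Propriety is then required only inside the model.

Both qualifications in the conclusion are necessary. At an atom of $w$, a score may use either the left or the right quantile. Example 4 shows that outcomes excluded by the forecast can receive extra penalties.

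The formula also passes to an unbounded forecast with finite mean whenever its score is the limit of the scores obtained by clipping $Q_F$ to $[-n,n]$. This follows from monotone convergence in the pinball term.

The idea of the proof is that convexity makes the curvature of the entropy, along a movement of some atoms, increase when stationary mass is added. When the moving mass is infinitesimal, this curvature is also unchanged by rescaling the stationary mass. A quantity that is both monotone and scale invariant is constant.

### 4.2 Consequences

An *L-statistic* is a functional $\int Q_F\,d\lambda$, where $\lambda$ is a finite signed measure on $(0,1)$.

**Corollary 4.2.** *Let $T(F)=(\int Q_F\,d\lambda_j)_{j=1}^n$. Let $\ell(t,y)$ be real-valued, convex in $t$ on a convex set containing the range of $T$, and locally bounded and measurable in $y$. Suppose $T(F)$ minimizes $E_F\ell(\cdot,Y)$ for every compactly supported $F$, uniquely when $F$ is uniform on $[0,1]$. Then there are at most $n$ levels such that every $\lambda_j$ is a linear combination of Lebesgue measure and point masses at these levels.*

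*Proof.* Apply case (A) to $S(F,y)=\ell(T(F),y)$. Let $F$ be uniform and $Q_G(p)=p+v(p)$, where $v\in C_c^\infty(0,1)$ and $|v'|<1$. Since $F$ and $G$ have the same null sets,
$$E_FS(G,Y)-E_FS(F,Y)=c\Big(\int v\,dp\Big)^2+\frac12\int v^2\,dw .$$
The left side vanishes exactly when $\int v\,d\lambda_j=0$ for all $j$. So the common kernel of the $\lambda_j$ consists of those $v$ that vanish on the support of $w$ and satisfy $c\int v\,dp=0$. This kernel has codimension at most $n$, so $w$ has at most $n$ support points. The conclusion follows by linear algebra. ∎

Thus no finite list of auxiliary L-statistics gives a convex, strictly consistent loss for expected shortfall, a trimmed mean or the Gini mean difference.

**Corollary 4.3.** *In case (A), suppose $S(F,y)$ depends on $y$ only through $\min(y,\tau)$ for some $\tau$. Then $c=0$ and $w=0$.*

*Proof.* By propriety, every forecast supported above $\tau$ has entropy $\min_GS(G,\tau)$. Point masses show that $a$ equals this constant above $\tau$. Take a two-point forecast $F$ above $\tau$ whose quantile function does not jump at an atom of $w$. Then $E_FS_{c,w}(F,Y)=0$, which forces $c=0$ and $w=0$. ∎

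The nonconvexity of censored quantile regression (Powell, 1986) therefore cannot be removed by choosing another such score.

## 5 MULTIVARIATE RESPONSE

Let $y\in\mathbb R^k$ with $k\ge2$. Segments of quantile functions have two natural extensions: geodesics of the quadratic Wasserstein distance, and segments of vector quantile functions.

### 5.1 Wasserstein Geodesics

The first extension fails because atoms can move around each other. Cavagnari et al. (2023) use the same mechanism to study geodesically convex functionals.

**Proposition 5.1.** *For $k\ge2$, no strictly proper real-valued score on finitely supported distributions is convex along Wasserstein geodesics.*

*Proof.* Suppose $S$ is convex along geodesics. Put $F_v=(\delta_v+\delta_{-v})/2$ and $f(v)=E_{F_e}S(F_v,Y)$ for a unit vector $e$. If $\langle v,v'\rangle>0$, the segment from $v$ to $v'$ induces the geodesic from $F_v$ to $F_{v'}$. Hence $f$ is locally convex and continuous away from $0$. For a unit vector $e'\perp e$ and $\delta>0$,
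$$f(e/2+\delta e')\le\tfrac34f(e+\delta e')+\tfrac14f(-e+\delta e').$$
Since $f$ is even, letting $\delta\to0$ gives $f(e/2)\le f(e)$. So $S$ is not strictly proper. ∎

### 5.2 Mixtures of Vector Quantile Functions

Let $\Omega=[-\frac12,\frac12]^k$. By Brenier's theorem, each compactly supported $F$ has a unique convex Lipschitz potential $\varphi_F$ on $\Omega$ such that $\int_\Omega\varphi_F=0$ and $Q_F=\nabla\varphi_F$ maps the uniform distribution to $F$. Nonnegative mixtures of these vector quantile functions are again vector quantile functions. Define
$$\psi_F(y)=\max_{u\in\Omega}\{\langle u,y\rangle-\varphi_F(u)\}.$$

This is the dual objective of vector quantile regression, and for $k=1$ it is half the CRPS. It is convex in $Q_F$. It is strictly proper because
$$E_F\psi_G(Y)\ge\int_\Omega\langle u,Q_F(u)\rangle\,du,$$
with equality only if $Q_F\in\partial\varphi_G$ almost everywhere. The proof of the next theorem is in Appendix B.

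**Theorem 5.2.** *Let $k\ge2$, and let $S$ be a real-valued score on all compactly supported distributions on $\mathbb R^k$. Assume $S(F_n,y_n)\to S(F,y)$ whenever $F_n\to F$ and $y_n\to y$. Then $S$ is proper and convex in $Q_F$ if and only if*
$$S(F,y)=a(y)+(y-m_F)^\top C\,(y-m_F)+\kappa\,\psi_F(y)$$
*for a continuous function $a$, a positive semidefinite matrix $C$ and a constant $\kappa\ge0$.*

The measure $w$ has collapsed to the single number $\kappa$. Reweighting the levels to emphasize the tails has no convex proper counterpart in this setting.

## 6 CONCLUSION

Propriety and convexity determine the loss for mixtures of quantiles. In the scalar case, the remaining choices are a weight on the confidence levels and a multiple of squared error. In the vector case, they are one number and one matrix. Our theorems do not cover scores that take infinite values or are defined only for unbounded forecasts. Theorem 5.2 is proved only for the uniform reference distribution on the cube.

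# Supplementary Materials

## A Proof of Theorem 4.1

### A.1 Preliminaries

The letters $\mu,\nu,\xi$ denote positive measures with finite support. A *motion* is a path $\mu_t=\sum_i\pi_i\delta_{q_i(t)}$ on an interval of times, with fixed masses $\pi_i>0$ and affine positions $q_1(t)\le\dots\le q_n(t)$. After normalization, it is a segment of quantile functions.

A motion *crosses* $y$ if some $q_i(t)-y$ takes both positive and negative values. If it crosses no atom of $\nu$, then $\mu_t+s\nu$ is a motion for every $s\ge0$.

We use two facts from Rockafellar (1970, Theorems 10.2 and 10.7). A finite concave function on a polyhedron is lower semicontinuous. A finite function on a product of open convex sets that is concave in one argument and continuous in the other is jointly continuous.

**Lemma A.1.** *Let $f$ be convex or concave on an open convex subset of $\mathbb R^n$. If $f$ is affine on every segment parallel to $v$, then its slope in direction $v$ is constant.*

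*Proof.* After mollification, the Hessian is semidefinite and $v^\top\nabla^2f\,v=0$. Hence $\nabla^2f\,v=0$. Let the mollification radius tend to zero. ∎

### A.2 The Entropy

**Proposition A.2.** *Let $H$ be a real function on finitely supported positive measures on $\mathbb R$, with the following properties.*

*(H1) $H$ is positively homogeneous and $H(\delta_x)=0$ for all $x$. On every finite set, $H$ is concave and continuous in the nonnegative masses.*

*(H2) If a motion $\mu_t$ crosses no atom of $\nu$, then $t\mapsto H(\mu_t+\nu)-H(\mu_t)$ is convex.*

*Then $H=H_0$ on $\mathcal P_0$, where*
$$H_0(F)=c\operatorname{Var}(F)+\int_{\mathbb R}g(F(y))\,dy$$
*for some $c\ge0$ and some continuous concave $g$ on $[0,1]$ with $g(0)=g(1)=0$.*

*Proof.* For $\nu\ne0$, define
$$D(\nu,x)=\lim_{\varepsilon\downarrow0}\frac{H(\nu+\varepsilon\delta_x)-H(\nu)}{\varepsilon}\in[0,\infty].$$
By (H1), $D(\nu,x)$ is unchanged when $\nu$ is multiplied by a positive constant. It is nonincreasing in the mass at $x$, and finite if $x$ is an atom of $\nu$. The directional derivative of $H$ at $\nu$ is superadditive and equals $H(\nu)$ in direction $\nu$. Therefore
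$$\int D(\nu,y)\,\nu(dy)\le H(\nu),\tag{A.1}$$
with equality if $H$ is differentiable at $\nu$ in the masses of its atoms.

Property (H2) has two consequences.

(D1) If a motion $\mu_t$ does not cross $x$, then $D(\mu_t,x)$ is convex in $t$. Shifting $\nu$ left and right until an atom reaches $x$ shows that $D(\nu,\cdot)$ is finite on the convex hull of the support.

(D2) Suppose $\operatorname{supp}\nu\subset\operatorname{supp}\nu'$ and the two supports have the same convex hull. Then $D(\nu',\cdot)-D(\nu,\cdot)$ is convex on each closed interval between consecutive atoms of $\nu'$.

To prove (D2), multiply $\nu'$ by a constant so that $\nu'\ge\nu$. Apply (H2) to the motion $x\mapsto\nu+\varepsilon\delta_x$ and the measure $\nu'-\nu$. Subtract $H(\nu')-H(\nu)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$.

Fix $L>1$. In Steps 1 to 4, all measures are supported in $[-L,L]$.

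**Step 1: linearization at a two-point measure.** Let $\mathcal E$ be the open quadrant of measures with support $\{-L,L\}$. Choose $\nu_0\in\mathcal E$ at which $H|_{\mathcal E}$ is differentiable, and put $b=D(\nu_0,\cdot)$. We claim that for every $\mu$,
$$\lim_{\lambda\to\infty}\big[H(\mu+\lambda\nu_0)-\lambda H(\nu_0)\big]=\int b\,d\mu.\tag{A.2}$$

For $\nu\in\mathcal E$, (D2) applies in both directions, so $D(\nu,\cdot)-b$ is affine on $[-L,L]$. Its values at $\pm L$ tend to zero as $\nu\to\nu_0$, because one-sided partial derivatives of a concave function are continuous at points of differentiability. Hence $D(\nu,x)\to b(x)$ for every $x$.

Now fix $x$ and a measure $\xi$. Keep the masses of $\xi$ fixed, and let their positions range over a polytope
$$-L\le q_1\le\dots\le q_j\le x\le q_{j+1}\le\dots\le q_n\le L$$
containing the original positions. By (D1), $D(\nu_0+\xi,x)$ is maximal at a vertex, where every $q_i$ lies in $\{-L,x,L\}$. Deleting the mass moved to $x$ cannot decrease $D(\cdot,x)$. The remaining measure belongs to $\mathcal E$ and differs from $\nu_0$ by at most the total mass of $\xi$. Consequently
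$$\limsup_{\xi(\mathbb R)\to0}D(\nu_0+\xi,x)\le b(x).$$

Add the atoms of $\varepsilon\mu$ to $\nu_0$ one at a time and integrate this bound. This gives
$$H(\nu_0+\varepsilon\mu)-H(\nu_0)\le\varepsilon\int b\,d\mu+o(\varepsilon).$$
The reverse inequality follows from superadditivity of the directional derivative. Taking $\varepsilon=1/\lambda$ proves (A.2).

**Step 2: concavity along motions.** Put $H_L(\mu)=H(\mu)-\int b\,d\mu$ and $D_L=D-b$. Apply (H2) with $\nu=\lambda\nu_0$ and use (A.2). We find that $H_L$ is concave along every motion.

Suppose $\nu$ has atoms at both $-L$ and $L$. The motion $\nu+\varepsilon\delta_x$ shows that $D_L(\nu,\cdot)$ is concave on each closed interval between consecutive atoms. By (D2), comparing with $\nu_0$, it is also convex there. Thus it is affine on each such interval.

**Step 3: spreading an atom.** Consider
$$\mu_t=\nu+\pi\delta_{x-t/\pi}+\pi'\delta_{x+t/\pi'},\qquad0\le t\le T,$$
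where $[x-T/\pi,\,x+T/\pi']$ lies in $(-L,L)$ and contains no atom of $\nu$. We claim that $H_L(\mu_t)$ is affine on $[0,T]$. By continuity in the masses, we may assume that $\nu$ has atoms at $\pm L$.

The function $\Phi(t)=\int D_L(\mu_t,y)\,\mu_0(dy)$ is convex by (D1). The two moving atoms have barycenter $x$, and $D_L(\mu_t,\cdot)$ is affine between them. By (A.1),
$$\Phi(t)=\int D_L(\mu_t,y)\,\mu_t(dy)\le H_L(\mu_t).$$
If $H$ is differentiable in the masses at $\mu_{T/2}$, equality holds at $T/2$. Hence
$$2H_L(\mu_{T/2})\le H_L(\mu_0)+H_L(\mu_T).\tag{A.3}$$

In general, keep the positions of $\mu_{T/2}$ fixed and approximate its masses by points of differentiability. The masses and positions of the corresponding $\mu_0$ and $\mu_T$ vary continuously. By Step 2, $H_L$ is jointly continuous in positive masses and strictly ordered interior positions. So (A.3) always holds. Together with concavity, it proves the claim.

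**Step 4: the form of $H_L$.** Fix positive masses $\pi_1,\dots,\pi_n$ with sum one, and write $m=\sum_i\pi_iq_i$. On $\{-L<q_1<\dots<q_n<L\}$, the concave function $H_L$ is affine in each direction $e_{j+1}/\pi_{j+1}-e_j/\pi_j$, by Step 3. These directions span $\{m=0\}$. Lemma A.1 gives
$$H_L\Big(\sum_i\pi_i\delta_{q_i}\Big)=\sum_{j<n}g_j\,(q_{j+1}-q_j)-\phi(m),\tag{A.4}$$
with constants $g_j$ and a convex function $\phi$ on $(-L,L)$. These may depend on the masses.

We show by induction on $n$ that (A.4) also holds when positions coincide. Step 3 extends it to points with exactly one equality $q_j=q_{j+1}$. Such points are dense in the face $\{q_j=q_{j+1}\}$, and $H_L$ is continuous on this face by the induction hypothesis.

Setting all spacings to zero shows that $\phi=b$. Setting all but the $j$th to zero shows that $g_j$ depends only on $\pi_1+\dots+\pi_j$. Therefore, for $F\in\mathcal P_0$ supported in $(-L,L)$,
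$$H(F)=\int b\,dF-b(m_F)+\int g(F(y))\,dy,\tag{A.5}$$
where $b$ is convex and $g(0)=g(1)=0$.

**Step 5: $b$ is quadratic.** Since $b$ has a right derivative at $0$,
$$g(p)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}H\big(p\delta_0+(1-p)\delta_\varepsilon\big).$$
Thus $g$ is concave and independent of $L$. It is continuous by (A.5) and (H1). By (A.5), the functions $b$ for different $L$ differ by affine functions. We may therefore use a single convex $b$ on $\mathbb R$.

Fix $z\ne0$ and a bounded interval of $t$. For small $\varepsilon$, apply (H2) to $\mu_t=\delta_t$ and $\nu=\varepsilon\delta_{z/\varepsilon}$. The $g$ term is affine in $t$, so
$$b(t)-(1+\varepsilon)\,b\Big(\frac{t+z}{1+\varepsilon}\Big)$$
is convex. In the limit, $b(t)-b(t+z)$ is convex. Replacing $z$ by $-z$ and shifting $t$ shows that it is also concave. The measure $b''$ is therefore translation invariant, so $b(t)$ is $ct^2$ plus an affine function. ∎

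### A.3 From the Entropy to the Score

The functional $H_0$ is defined and continuous on all compactly supported distributions. Let $w=-g''$ on $(0,1)$. Call $F$ *untied* if $Q_F$ is continuous at every atom of $w$.

**Lemma A.3.** *Let $F$ have compact support, and let $f:\mathbb R\to\mathbb R$ be $F$-integrable. Suppose $E_Gf\ge H_0(G)$ for all $G\in\mathcal P_0$, and $E_Ff\le H_0(F)$. Then $w$ is finite. If $F$ is untied, then $f\ge S_{c,w}(F,\cdot)$ everywhere, with equality $F$-almost everywhere.*

*Proof.* By the strong law of large numbers, there are empirical distributions $F_n\to F$ with $E_{F_n}f\to E_Ff$. Put $F_\varepsilon=(1-\varepsilon)F+\varepsilon\delta_y$. Applying the hypothesis to $(1-\varepsilon)F_n+\varepsilon\delta_y$ gives
$$H_0(F_\varepsilon)\le(1-\varepsilon)H_0(F)+\varepsilon f(y).\tag{A.6}$$

If $y$ lies one unit to the right of the support, concavity gives $H_0(F_\varepsilon)\ge(1-\varepsilon)H_0(F)+g(1-\varepsilon)$. Hence $g(1-\varepsilon)=O(\varepsilon)$, and similarly $g(\varepsilon)=O(\varepsilon)$. So $w$ is finite and $g(u)=\int[\min(u,p)-up]\,w(dp)$. For every compactly supported $G$,
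$$E_G\rho_p(Y-Q_G(p))=\int\big[\min(G(y),p)-pG(y)\big]\,dy .$$
Thus $H_0$ is the entropy of $S_{c,w}$.

If $F$ is untied, then $Q_F$ is continuous $w$-almost everywhere. Hence $S_{c,w}(G,\cdot)\to S_{c,w}(F,\cdot)$ locally uniformly as $G\to F$. Propriety of $S_{c,w}$ gives
$$H_0(F_\varepsilon)\ge(1-\varepsilon)H_0(F)+\varepsilon S_{c,w}(F_\varepsilon,y).$$
Comparing with (A.6) and letting $\varepsilon\downarrow0$ proves $f(y)\ge S_{c,w}(F,y)$. The difference has nonpositive $F$-expectation, so it vanishes almost everywhere. ∎

### A.4 Case (A)

Put $a(y)=S(\delta_y,y)$ and $\tilde S=S-a$. Extend $\tilde S$ to nonzero measures by normalizing them. By propriety,
$$H(\mu):=\int\tilde S(\mu,y)\,\mu(dy)=\min_{G\in\mathcal P_0}\int\tilde S(G,y)\,\mu(dy).$$
On each finite set, $H$ is homogeneous, concave and upper semicontinuous in the masses, hence continuous. This proves (H1). Integrating a supergradient along a segment gives
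$$H(\mu_t+\nu)-H(\mu_t)=\int_0^1\!\!\int\tilde S(\mu_t+s\nu,y)\,\nu(dy)\,ds.$$
The integrand is convex in $t$ when no atom of $\nu$ is crossed, which proves (H2). Proposition A.2 and Lemma A.3 now give the conclusion for untied $F\in\mathcal P_0$.

Let $G\in\mathcal P_0$ be untied, with consecutive atoms at most $\delta$ apart, and let $y$ lie between two of them. Shift $G$ left and right until an atom reaches $y$. At both ends of this motion, $\tilde S=S_{c,w}$. Along it, the pinball term is affine. Convexity therefore gives
$$0\le\tilde S(G,y)-S_{c,w}(G,y)\le c\delta^2/4.\tag{A.7}$$

Now let $F\in\mathcal P$ be untied. Choose such $G\to F$ with $\delta\to0$, so that the convex hulls of their supports contain the support of $F$. This is possible because $w$ has only countably many atoms. By (A.7), on the support of $F$ the function $a$ is a uniform limit of $F$-integrable functions, so it is $F$-integrable. Moreover,
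$$E_F\tilde S(F,Y)\le E_F\tilde S(G,Y)\le E_FS_{c,w}(G,Y)+c\delta^2/4\longrightarrow H_0(F).$$
By propriety, $f=\tilde S(F,\cdot)$ also satisfies the other hypothesis of Lemma A.3. The lemma completes this case.

### A.5 Case (B)

By translation invariance, $S(F,y)$ is a convex function of $Q_F-y$. It is therefore jointly convex in $(Q_F,y)$ and continuous in $y$. For every compactly supported $G$, define
$$H(G)=\inf_{F\in\mathcal P}\int_0^1S(F,Q_G(p))\,dp .$$
This functional agrees with the entropy on $\mathcal P$. It is concave under mixtures, upper semicontinuous, translation invariant and convex in $Q_G$. It is also nondecreasing in the convex order, written $\preceq$.

For $F\in\mathcal P$ with mean zero, let $F^\lambda$ have quantile function $\lambda Q_F$. Upper semicontinuity and Jensen's inequality give
$$H(\delta_0)\ge\limsup_{\lambda\downarrow0}H(F^\lambda)\ge\limsup_{\lambda\downarrow0}S(F^\lambda,0)>-\infty.$$
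The last inequality holds because $S(F^\lambda,0)$ is convex in $\lambda$. Subtract the constant $a=H(\delta_0)$ from $S$. Then $H$ is finite, nonnegative and zero on point masses.

**Continuity.** We use the following fact. If $G_n\to G$, all have mean zero, and $\lambda>1$, then $G\preceq G_n^\lambda$ for large $n$.

To see this, recall that for centered distributions the convex order is the pointwise order of the functions $A_G(p)=\int_p^1Q_G$. These are concave and Lipschitz, and vanish at $0$ and $1$. The fact is trivial if $G=\delta_0$. Otherwise, choose $p_0>0$ with $\lambda A_G(p_0)>p_0A_G'(0)$. For large $n$, concavity gives
$$\lambda A_{G_n}(p)\ge pA_G'(0)\ge A_G(p)\qquad\text{on }[0,p_0].$$
The same argument works near $1$. In between, $A_G$ is bounded away from zero and uniform convergence suffices.

After centering, the fact gives $\liminf H(G_n)\ge H(G^{1/\lambda})$ whenever $G_n\to G$. The right side tends to $H(G)$ as $\lambda\downarrow1$, by convexity in the scale. Hence $H$ is continuous, and its homogeneous extension satisfies (H1).

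**Property (H2).** By density and the same fact, each $G\in\mathcal P_0$ is a limit of forecasts $F_n\in\mathcal P$ with $G\preceq F_n$. For every such sequence,
$$H(G)\le E_GS(F_n,Y)\le H(F_n)\longrightarrow H(G).\tag{A.8}$$

Take a motion $\mu_r$, $0\le r\le1$, that crosses no atom of $\nu$, and fix $t\in(0,1)$. For almost every $s\in(0,1)$, the three concave functions $s\mapsto H(\mu_r+s\nu)$, $r\in\{0,t,1\}$, are differentiable. Fix such an $s$.

Choose sequences $F_{n,0}$ and $F_{n,1}$ as above for the normalizations of $\mu_0+s\nu$ and $\mu_1+s\nu$. Let $F_{n,t}$ be their quantile average with weights $1-t$ and $t$. It converges to the normalization of $\mu_t+s\nu$ and dominates it in the convex order.

The affine functions
$$s'\mapsto\int S(F_{n,r},\cdot)\,d(\mu_r+s'\nu)$$
majorize $H(\mu_r+s'\nu)$. By (A.8), their excess at $s'=s$ tends to zero. Their slopes $\int S(F_{n,r},\cdot)\,d\nu$ therefore converge to $\partial_sH(\mu_r+s\nu)$. These slopes satisfy the convexity inequality at $r=0,t,1$, so the derivatives do too. Integrating over $s$ proves (H2).

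Proposition A.2 and continuity give $H=H_0$ on all compactly supported distributions. Lemma A.3 with $f=S(F,\cdot)$ completes the proof. ∎

## B Proof of Theorem 5.2

The convergence $F_n\to F$ is equivalent to uniform convergence of the potentials with bounded Lipschitz constants. This follows from the Arzelà–Ascoli theorem, uniqueness of potentials, and almost everywhere convergence of gradients of convex functions. In particular $\psi_F(y)$ is jointly continuous, and sufficiency follows from Section 5.2.

For necessity, extend $S$ to positive measures of compact support by normalization. Let $H(\nu)=\int S(\nu,\cdot)\,d\nu$. Propriety gives
$$\int S(\nu',\cdot)\,d(\nu'-\nu)\le H(\nu')-H(\nu)\le\int S(\nu,\cdot)\,d(\nu'-\nu).\tag{B.1}$$
By continuity, $S(\nu,\cdot)$ is thus the derivative of $H$ along segments of measures.

### B.1 Score Differences on a Simplex

**Lemma B.1.** *If $\psi_F$ and $\psi_{F'}$ are affine on a $k$-dimensional simplex $\Delta$, then so is $S(F,\cdot)-S(F',\cdot)$.*

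*Proof.* Let $h(u)=\max_{x\in\Delta}\langle u,x\rangle$. A *cap* is a convex function $\gamma$ on $\mathbb R^k$ that equals $h$ outside a bounded set. It defines a compactly supported signed measure $\tau_\gamma$ of total mass zero by
$$\int f\,d\tau_\gamma=\int\big[f(\nabla\gamma(u))-f(\nabla h(u))\big]\,du.$$

Suppose $\varphi_G$ equals $h(u-u_0)$ plus a constant near an interior point $u_0$ of $\Omega$. For small $\varepsilon$, replace $h(u-u_0)$ there by $\varepsilon^{1/k}\gamma(\varepsilon^{-1/k}(u-u_0))$. The result is convex, and its gradient has distribution $G+\varepsilon\tau_\gamma$. This gradient depends affinely on $\gamma$.

Fix two caps. Write $\tau_0,\tau_1,\tau_{1/2}$ for the measures of these caps and of their average, and put
$$\Gamma(\nu)=\int S(\nu,\cdot)\,d(\tau_0+\tau_1-2\tau_{1/2}).$$

**Step 1: a connected family of forecasts.** Let $X$ be a finite set whose intersection with $\Delta$ is the vertex set of $\Delta$. For $z\in\mathbb R^X$, let $F_z$ be the gradient distribution on $\Omega$ of
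$$\varphi_z(u)=\max_{x\in X}\{\langle u,x\rangle-z_x\}.$$
Let $Z$ be the set of $z$ satisfying two conditions:

(i) each $x\in X$ is the unique maximizer at some interior point of $\Omega$;

(ii) at some interior point, the maximizers are exactly the vertices of $\Delta$.

The set $Z$ is convex, because the witnessing points can be averaged together with $z$. It is open, because the point in (ii) solves a nonsingular linear system. It contains
$$z^0_x=\delta\big(\operatorname{dist}(x,\Delta)+\delta'|x-x_c|^2\big),$$
where $x_c$ is the circumcenter of $\Delta$ and $\delta,\delta'>0$ are small. Indeed, strict convexity in $x$ gives (i), and $u=0$ gives (ii).

The cone $\mathcal U=\{\lambda F_z:\lambda>0,\ z\in Z\}$ is connected. It is also open among positive measures on $X$. To see this, note that every distribution $G$ on $X$ equals $F_{\psi_G|X}$. The vector $\psi_G|X$ depends continuously on $G$. For $G=F_z$ with $z\in Z$, it equals $z$ up to an additive constant.

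**Step 2: $\Gamma$ is constant.** On a small closed box in $\mathcal U$, condition (ii) allows the caps to be inserted for all sufficiently small $\varepsilon$, uniformly over the box. Define
$$\Gamma_\varepsilon(\nu)=\varepsilon^{-1}\big[H(\nu+\varepsilon\tau_0)+H(\nu+\varepsilon\tau_1)-2H(\nu+\varepsilon\tau_{1/2})\big].$$
Its derivative in the mass at $x\in X$ is
$$\varepsilon^{-1}\big[S(\nu+\varepsilon\tau_0,x)+S(\nu+\varepsilon\tau_1,x)-2S(\nu+\varepsilon\tau_{1/2},x)\big],$$
which is nonnegative by convexity. By (B.1), $\Gamma_\varepsilon\to\Gamma$. So $\Gamma$ is locally nondecreasing in every mass.

On the other hand, $\Gamma(\lambda\nu)=\Gamma(\nu)$. Every $\nu'$ near $\nu$ lies between $(1-\delta)\nu$ and $(1+\delta)\nu$ for a small $\delta$. Hence $\Gamma$ is locally constant, and therefore constant on $\mathcal U$.

If $\psi_F$ is affine on $\Delta$, then $z=\psi_F|X$ satisfies (i) and (ii) with weak inequalities and witnesses in $\Omega$. The witnesses are subgradients of $\psi_F$. Averaging with $z^0$ shows that $z$ lies in the closure of $Z$. The same holds for $F'$, so
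$$\Gamma(F_{\psi_F|X})=\Gamma(F_{\psi_{F'}|X}).$$

Take a large ball containing $\Delta$ and both supports, and let $X$ become dense in the part of this ball outside $\Delta$. Then $\varphi_{\psi_F|X}\to\varphi_F$ uniformly, because $\langle u,x\rangle-\psi_F(x)$ attains its maximum over $\Delta$ at a vertex. The same holds for $F'$. We conclude that $\Gamma(F)=\Gamma(F')$.

**Step 3: varying the caps.** Let $f=S(F,\cdot)-S(F',\cdot)$. Suppose the ball of radius $2\delta$ about $x$ lies in $\Delta$. Let $\eta$ be a convex, $\delta$-Lipschitz function that equals $|u|^2/2$ for $|u|\le\delta$. Then
$$\gamma(u)=\max\{h(u),\,1+\langle x,u\rangle+\eta(u)\}$$
is a cap. Its gradient is $x+u$ on a ball about $0$ that can be chosen independently of $x$.

If $\chi$ is smooth and compactly supported in this ball, then $\gamma\pm t\chi$ are caps for small $t$. Step 2 gives
$$\int\big[f(x+u+t\nabla\chi)+f(x+u-t\nabla\chi)-2f(x+u)\big]\,du=0.$$
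This identity survives mollification of $f$, so assume $f$ is smooth. Divide by $t^2$, let $t\to0$, and then shrink the support of $\chi$ by scaling. We obtain
$$\operatorname{tr}\Big(\nabla^2f(x)\int\nabla\chi\,\nabla\chi^\top du\Big)=0$$
for every test function $\chi$. Linear changes of variables in a radial $\chi$ make the integral proportional to any prescribed positive definite matrix. Hence $\nabla^2f(x)=0$. Removing the mollification proves the lemma. ∎

### B.2 Dependence on the Outcome

Let $F_R$ have potential $R|u|$ minus a constant. Then $\psi_{F_R}$ is constant on $\{|y|\le R\}$. By Lemma B.1, any two of the functions $S(F_R,\cdot)$ differ by an affine function on the smaller ball. So there is a continuous function $a$ such that $S(F_R,\cdot)-a$ is affine on $\{|y|\le R\}$ for every $R$.

Replace $S$ by $S-a$, and let $H$ denote the new entropy. By Lemma B.1, $S(F,\cdot)$ is now affine on every $k$-dimensional convex set on which $\psi_F$ is affine. We claim that
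$$S(F,y)=\kappa(F)\psi_F(y)+\langle\beta(F),y\rangle+\alpha(F),\tag{B.2}$$
with coefficients that are continuous in $F$.

First suppose that the maximal domains of linearity of $\varphi_F$ form a triangulation of $\Omega$, with vertices $u_i$. Then
$$\psi_F(y)=\max_i\{\langle u_i,y\rangle-\varphi_F(u_i)\}.$$
Its linearity cells $P_i$ are $k$-dimensional and cover $\mathbb R^k$. Let $\beta_i$ be the gradient of $S(F,\cdot)$ on $P_i$. If $u_iu_j$ is an edge, then $P_i\cap P_j$ has dimension $k-1$ and is orthogonal to $u_i-u_j$. Continuity in $y$ gives
$$\beta_i-\beta_j=\kappa_{ij}(u_i-u_j)$$
for a scalar $\kappa_{ij}$.

Summing around a triangle shows that its three scalars are equal. Since $k\ge2$, any two edges are joined by a chain of triangles, so all $\kappa_{ij}$ coincide. This is the classical argument for indecomposable polytopes (Shephard, 1963). It follows that $\beta_i-\kappa u_i$ is constant, which proves (B.2) for such $F$.

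These forecasts are dense. Take the grid of mesh $1/n$ in $\Omega$, perturb the values of a given potential generically by at most $1/n$, and form the lower convex envelope. Its linearity domains form a triangulation, and the envelopes converge uniformly. Their gradients are also bounded. Indeed, for each signed coordinate direction, every simplex has a vertex with a grid neighbor in that direction. The slope in that direction is therefore at most the original Lipschitz constant plus $2$.

Finally, $\psi_F$ is never affine, since $\psi_F(y)=\|y\|_1/2+O(1)$. Hence $\psi_F,1,y_1,\dots,y_k$ are linearly independent on some set of $k+2$ points. For forecasts near $F$, the coefficients in (B.2) solve a nonsingular linear system at these points. This proves (B.2) for all $F$, together with continuity of the coefficients.

### B.3 Dependence on the Forecast

The quantities $m_F$ and
$$r_F=E_F\psi_F(Y)=\int_\Omega\langle u,Q_F(u)\rangle\,du$$
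are linear in the potential. Consider a segment $F_t$ of strongly convex potentials. The gradients $\nabla\psi_{F_s}$ are uniformly Lipschitz, and $\nabla\psi_{F_s}(Q_{F_s}(u))=u$ almost everywhere. Hence
$$E_{F_t}\psi_{F_s}(Y)=r_{F_t}+O((t-s)^2).$$
Substituting this and (B.2) into (B.1) gives
$$\frac d{dt}H(F_t)=\kappa(F_t)\frac{dr_{F_t}}{dt}+\Big\langle\beta(F_t),\frac{dm_{F_t}}{dt}\Big\rangle.$$

On strongly convex potentials, $H$ is therefore a function $\Phi(r,m)$ of $r>0$ and $m\in\mathbb R^k$. Shifting the forecast changes only $m$, and dilating it about its mean changes only $r$. Thus
$$\kappa=\partial_r\Phi,\qquad\beta=\nabla_m\Phi,\qquad\alpha=\Phi-\kappa r-\langle\beta,m\rangle.$$
All three coefficients depend only on $(r,m)$.

Now use the potentials
$$\varphi(u)=\langle m,u\rangle+s\big(|u|^2-k/12\big)+t\,u^{(1)}u^{(2)},\qquad|t|<s,$$
where $u^{(1)},u^{(2)}$ are the first two coordinates. The mean is $m$ and $r=sk/6$, independently of $t$. Restrict $(m,s,t)$ to a bounded open convex set, and take $y=(\lambda,\dots,\lambda)$ with $\lambda$ large. The maximum defining $\psi_F(y)$ is attained at $u^*=(\frac12,\dots,\frac12)$, so
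$$\psi_F(y)=\langle u^*,y-m\rangle-sk/6-t/4.\tag{B.3}$$
The score is convex in $(m,s,t)$ and affine in $t$, with slope $-\kappa/4$. Lemma A.1 shows that $\kappa$ is constant. Consequently $\Phi(r,m)=\kappa r+\Phi_0(m)$, and
$$S(F,y)=\kappa\psi_F(y)+\Phi_0(m)+\langle\nabla\Phi_0(m),y-m\rangle.$$

Set $y=\lambda e$, divide by $\lambda$, and let $\lambda\to\infty$. It follows that $\langle\nabla\Phi_0(m),e\rangle$ is convex in $m$ for every vector $e$. Thus $\nabla\Phi_0$ is affine, and $\Phi_0(m)$ is $-m^\top Cm$ plus an affine function, with $C$ symmetric. Therefore
$$S(F,y)=\Phi_0(y)+(y-m_F)^\top C\,(y-m_F)+\kappa\psi_F(y).$$

Convexity in $m$, in the range where (B.3) holds, gives $C\succeq0$. For $m=0$, $t=0$ and small $y\ne0$, we have $\psi_F(y)=|y|^2/(4s)+sk/12$. This is strictly convex in $s$, so $\kappa\ge0$.

Strongly convex potentials are dense, so continuity extends the formula to every $F$. Absorbing $\Phi_0$ into $a$ completes the proof. ∎
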